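\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Euclidean $k$-Center Clustering Below Factor Two\\ with $(1+\delta)k$ Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy $2$-approximation for $k$-center is the usual baseline for fair and constrained variants of the problem. In general metrics it cannot be improved unless $P=NP$, even with any constant multiple of $k$ centers. In Euclidean space of unbounded dimension, the best known ratio is also $2$, while the best known hardness has been about $1.82$ since 1988. We show that the factor $2$ can be beaten there with an arbitrarily small fraction of additional centers. For every $\delta>0$ there are an $\eps>0$ and a randomized polynomial-time algorithm that, in any dimension, finds $(1+\delta)k$ centers with radius at most $2-\eps$ times the optimal radius for $k$ centers. The algorithm rounds the standard covering linear program. Two fairness guarantees follow. The clustering can be made pairwise fair and community preserving while its radius stays below twice the optimum. With at most $k$ centers, there is a lottery that serves each individual point within $2-\eps$ times the optimum with probability $1-\delta$. Achieving a ratio below $2$ for all points at once with exactly $k$ centers remains open.
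\end{abstract}

\section{Introduction}

The $k$-center objective asks for $k$ centers that minimize the largest distance from a data point to its center. It protects the worst-served individual, which makes it a common starting point for work on fair clustering. Brubach et al.~\cite{Brubach2020}, for example, take the output of an arbitrary $k$-center algorithm and perturb it so that nearby points and small communities are unlikely to be separated. Such a method inherits the quality of the initial clustering, and the best guarantee available for that clustering is the factor $2$ of Gonzalez~\cite{Gonzalez} and Hochbaum and Shmoys~\cite{HS}.

For general metrics this factor is final, and the obstruction is robust. It survives if the algorithm may open a hundred times too many centers, or may ignore a third of the points. Most clustering inputs, however, are feature vectors compared by Euclidean distance. Feder and Greene~\cite{FG} showed in 1988 that the Euclidean problem is hard to approximate within about $1.82$. The gap between $1.82$ and $2$ is still the published state of the art (see~\cite{Blank}).

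There is a simple reason to hope for less than $2$. Suppose the optimal balls have radius $1$. A center placed at a data point $p$ covers the optimal ball containing $p$ with radius slightly below $2$, except for a small cap opposite to $p$. A small shift of the center toward that cap would cover it too. The difficulty is that we do not know which ball is optimal, and the plausible balls may surround $p$ on all sides. Opening a second center for the cap doubles the number of centers.

We show that the points $p$ can be chosen so that nearly all of the caps are covered at no cost. It follows that Euclidean space has no robust obstruction at the factor $2$, in any dimension.

\subsection{Definitions and Preliminaries}

\paragraph{Euclidean $k$-center.}
The input is a set $U$ of $n$ points in $\R^d$ and an integer $k$. Both $d$ and $k$ are part of the input. Centers may be placed anywhere in $\R^d$. The \emph{radius} of a set of centers is the largest distance from a point of $U$ to its nearest center, and $R^*$ is the least radius achievable with $k$ centers. We write $|x|$ for the Euclidean norm and $B(x,r)$ for a closed ball.

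\paragraph{Fractional covers.}
A \emph{fractional cover} of $U$ is a finite family of \emph{sites} $c\in\R^d$ with weights $y_c\ge0$, such that the sites in $B(u,1)$ have total weight at least $1$ for every $u\in U$. Distinct sites may share a location. The weight of a set $A$ of sites is $y(A)$.

\paragraph{Pairwise fairness and community preservation.}
Following~\cite{Brubach2020}, we call a random clustering \emph{fair at scale $\mu$} if, for every integer $t\ge1$, each set of points of diameter $D$ meets more than $t$ clusters with probability at most $(D/\mu)^t$. In particular, two points $u,v$ are separated with probability at most $|u-v|/\mu$.

\paragraph{Randomization and running time.}
Our algorithms use arithmetic on real numbers and may sample uniform, Gaussian and exponential variables. Polynomial time means expected time polynomial in the input size for each fixed $\delta$.

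\subsection{Related Work}

The factor $2$ is optimal in general metrics by a reduction from dominating set~\cite{HN}. Together with the hardness of set cover and maximum coverage~\cite{Feige}, the same reduction rules out a ratio below $2$ with $O(k)$ centers. It also rules out a ratio below $2$ for any fixed fraction of the points larger than $1-1/e$.

In Euclidean space, better radii are known when some parameter is bounded. Core-sets give ratio $1+\eps$ in time exponential in $k$~\cite{BHI,BC}. For fixed $d$, the shifting technique of Hochbaum and Maass~\cite{HM} achieves the optimal radius with $(1+\delta)k$ centers, but the exponent of its running time grows exponentially with $d$.

The closest dimension-free work is that of Nagarajan, Schieber and Shachnai~\cite{NSS} on the Euclidean $k$-supplier problem. They use the fact that a unit ball contains at most two points of a set whose pairwise distances exceed $\sqrt3$. For $k$-center, this fact gives ratio $\sqrt3$ with $2k$ centers. We know of no earlier polynomial-time algorithm for unbounded $d$ and $k$ that has a constant ratio below $2$ with $(1+\delta)k$ centers for small $\delta$.

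On the fairness side, pairwise fairness and community preservation were introduced in~\cite{Brubach2020} and extended in~\cite{Brubach2021}. Lotteries with a service guarantee for each individual were studied by Harris et al.~\cite{Harris}.

Several of our tools have familiar ancestors. Paying for centers with disjoint portions of a fractional solution is the filtering method~\cite{LV}. Exchanging one member of a packing for two is standard in local search for set packing~\cite{HurkensS}. Processing points from an extreme one onward is used for unit disk graphs in~\cite{Marathe}. The exponential radii in the proof of Corollary~\ref{cor:fair} are those of~\cite{Brubach2020}.

\subsection{Our Contributions}

\begin{theorem}\label{thm:main}
For every $\delta>0$ there are an $\eps>0$ and a randomized polynomial-time algorithm that, given $U\subset\R^d$ and $k$, returns at most $(1+\delta)k$ centers of radius at most $(2-\eps)R^*$. The constant $\eps$ depends only on $\delta$.
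\end{theorem}

This follows from a rounding theorem, which to our knowledge is new even as an existence statement.

\begin{theorem}\label{thm:round}
For every $\delta>0$ there is an $\eps>0$ with the following property in every dimension. If $U$ has a fractional cover of total weight at most $k$, then $U$ is covered by at most $(1+\delta)k$ balls of radius $2-\eps$. These balls can be computed from the fractional cover in randomized polynomial time.
\end{theorem}

We draw two consequences for fair clustering. Neither holds in general metrics unless $NP\subseteq BPP$.

\begin{corollary}\label{cor:fair}
For every $\delta>0$ there are $\eps,\psi>0$ and a polynomial-time algorithm whose output has at most $(1+\delta)k$ clusters, is fair at scale $\psi R^*/\ln(2k)$, and has radius at most $(2-\eps)R^*$ with probability at least $1-1/(2k)$.
\end{corollary}

\begin{corollary}\label{cor:lottery}
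For every $\delta>0$ there are an $\eps>0$ and a polynomial-time algorithm that returns a random set of at most $k$ centers with the following guarantee. Each point of $U$ is within $(2-\eps)R^*$ of a center with probability at least $1-\delta$, and is always within $9R^*$ of a center.
\end{corollary}

These results stop short of a true $(2-\eps)$-approximation, because the extra centers are needed to serve all points at once. Our $\eps$ is also extremely small, so the contribution is to the theory of the problem and we report no experiments.

\section{The Rounding Algorithm}\label{sec:alg}

Fix $\delta\le1/100$ with $1/\delta$ an integer. Put $\gamma(M)=1/(8M^2)$ and
\[
M_1=\delta^{-2},\qquad \lambda=\delta^3\,8^{-M_1},\qquad M_2=\frac1{\delta\lambda},\qquad \Delta=8^{M_2},\qquad \Gamma=\Delta2^\Delta .
\]
A fractional cover of weight at most $k$ is \emph{$\sigma$-structured} if its sites are divided into \emph{hubs} and \emph{light} sites so that
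\begin{itemize}
\item there are at most $k/\lambda$ hubs, and
\item every set of light sites of diameter at most $\sigma$ has weight less than $\lambda$.
\end{itemize}
This section rounds structured covers. Section~\ref{sec:general} reduces the general case to this one. We assume $U\ne\emptyset$, so $k\ge1$.

\begin{proposition}\label{prop}
For every $0<\sigma\le\gamma(M_1)/4$ there is an $\eps(\sigma)\in(0,\sigma)$ for which the following holds. Given a $\sigma$-structured cover, Algorithm~\ref{alg} runs in polynomial time and returns centers of radius at most $2-\eps(\sigma)$. With probability at least $5/8$ it opens at most $(1+36\delta)k$ of them.
\end{proposition}

Set $\kappa=\sigma^2/12$. We use one more constant
\[
0<\eta\le\min\{\kappa,\ \gamma(M_2)^2/4,\ 10^{-6}\},
\]
which is fixed in the proof of Lemma~\ref{lem:sweep}. None of the constants that determine its value depends on it. Finally, let $\xi=\eta^2/128$ and $\eps=\eps(\sigma)=\eta\xi/4$.

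A point $u$ \emph{lies in} a hub $h$ if $|u-h|\le1$, and $H(u)$ is the set of hubs in which $u$ lies. A hub is \emph{cleared} if some center is within $1-\eps$ of it. To \emph{buy} a hub is to open a center at it. A point is \emph{served} if it lies in a cleared hub or is within $2-\eta/2$ of a center. A served point is within $2-\eps$ of a center.

The algorithm builds a set $P\subseteq U$ of \emph{anchors}. Each anchor is paid for by almost one unit of weight and receives one center within distance $\eta/4$ of it. Every point within $2-\eta$ of an anchor is therefore served. All other centers are called \emph{extra}, and there will be $O(\delta k)$ of them.

The caps left behind by the anchors are handled in three ways. If hubs contain many points, we choose anchors at random, and a local exchange argument shows that few anchors end up surrounded by uncovered caps. If hubs contain few points, we sweep in a random direction, so that the uncovered caps lie on one side of the anchor. Caps that arise from light sites can be covered many at a time.

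\begin{algorithm}[t]
\caption{\textsc{Round}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Step 1:} Clear dense groups of hubs, using one extra center per group.
\STATE \textbf{Step 2:} Label each point concentrated or scattered, and assign it a claim.
\STATE \textbf{Step 3:} Add free concentrated points as anchors, as long as all hubs of the point can be cleared by its own center.
\STATE \textbf{Step 4:} Grow the anchor set by random insertions and two-for-one exchanges.
\STATE \textbf{Step 5:} Sweep the remaining free concentrated points in a random direction.
\STATE \textbf{Step 6:} Add free scattered points as anchors.
\STATE \textbf{Step 7:} Serve the blocked points with extra centers.
\end{algorithmic}
\end{algorithm}

\subsection{Geometric tools}

We use the parallelogram identity in the form
\begin{equation}\label{eq:par}
|p+z-2c|^2=2|p-c|^2+2|z-c|^2-|p-z|^2 .
\end{equation}

\begin{lemma}\label{lem:cap}
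Among any $8^M$ points in a ball of radius $r$, there are $M$ that lie in a ball of radius $(1-\gamma(M))r$.
\end{lemma}
\begin{proof}
Take the ball to be $B(0,1)$. Join two of the points if their inner product is less than $-1/(2M)$. There is no clique of size $2M+1$, since the sum of its members would have negative squared norm. By Ramsey's theorem and $\binom{3M-1}{M-1}\le8^M$, there is an independent set $v_1,\dots,v_M$. Let $w=\sum_iv_i$ and $a=1/(2M^2)$. Then $\langle v_i,w\rangle\ge|v_i|^2-\frac12$, so
\[
|v_i-aw|^2\le(1-2a)|v_i|^2+a+a^2M^2\le1-\frac1{4M^2}\le(1-\gamma(M))^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cross}
Let $b_1,\dots,b_m$ lie in a unit ball, and let $a_1,\dots,a_m$ satisfy $7.9\le|a_i-b_i|^2\le16$. Then at least $m^2/250$ pairs $(i,j)$ have $|a_i-b_j|>2.01$.
\end{lemma}
\begin{proof}
Let $i,j$ be independent and uniform. Write $\bar a,\bar b$ for the means, $v_a=\E|a_i-\bar a|^2$ and $v_b=\E|b_i-\bar b|^2\le1$. Put $s=\E|a_i-b_j|^2=|\bar a-\bar b|^2+v_a+v_b$. By Cauchy--Schwarz,
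\[
7.9\le\E|a_i-b_i|^2\le s+2\sqrt{v_av_b}.
\]
If $s\le4.2$, then $v_av_b\le(4.2-v_b)v_b\le3.2$ and the right side is below $7.8$. Hence $s>4.2$. Since $|a_i-b_j|\le6$ always, we get $4.2<2.01^2+32\Pr[\,|a_i-b_j|>2.01\,]$, which gives the claim.
\end{proof}

Call a set of hubs \emph{tight} if it is nonempty and its smallest enclosing ball has radius greater than $1-\xi$.

\begin{lemma}\label{lem:tight}
(a) If $S\subseteq H(p)$ is not tight, then one center within $\eta/4$ of $p$ clears every hub of $S$.

(b) If $S$ is tight, there is a point $x$ in its convex hull such that every $q$ with $S\subseteq H(q)$ has $|q-x|\le\eta/8$.
\end{lemma}
\begin{proof}
For $S=\emptyset$, use $p$ itself in (a). Otherwise let $B(x,r)$ be the smallest ball enclosing $S$. Its center is a convex combination $x=\sum_hw_hh$ of hubs at distance exactly $r$ from $x$.

For (a), use $c=p+\frac\eta4(x-p)$. We have $|x-p|\le1$, and every $h\in S$ satisfies $|c-h|\le(1-\frac\eta4)+\frac\eta4(1-\xi)=1-\eps$.

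For (b), $1\ge\sum_hw_h|q-h|^2=|q-x|^2+r^2$. So $|q-x|^2\le2\xi=(\eta/8)^2$.
\end{proof}

\subsection{Claims and anchors (Steps 1--3)}

\paragraph{Step 1.}
While some $M_2$ hubs lie in a ball of radius $1-\gamma(M_2)^2$, open an extra center at the center of that ball. This clears those hubs. Discard them and all points that lie in them. The step opens at most $k/(\lambda M_2)=\delta k$ centers, and the remaining points are still fractionally covered. By Lemma~\ref{lem:cap}, from now on
\begin{equation}\label{eq:sparse}
\text{every ball of radius $1+2\sqrt\eta$ contains fewer than $\Delta$ hubs.}
\end{equation}

\paragraph{Step 2.}
While some point $u$ has unassigned light sites of weight at least $\delta$ in $B(u,1)$, assign a subset of them with weight in $[\delta,2\delta)$ to a new \emph{territory}, and call $u$ its \emph{landmark}. This creates at most $k/\delta$ disjoint territories.

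A territory $T$ is \emph{major} for a point $z$ if $y(T\cap B(z,1))\ge\lambda$. The point $z$ is \emph{scattered} if its non-major territories together have weight more than $\delta$ in $B(z,1)$. Otherwise it is \emph{concentrated}. Counting one landmark for each territory,
\begin{equation}\label{eq:scatter}
\text{a scattered point is within distance $2$ of at least $\delta/\lambda$ landmarks.}
\end{equation}

Each point $z$ now receives a set $F(z)$ of sites, its \emph{claim}. A site $c\in F(z)$ is \emph{stray} for $z$ if $|z-c|^2>1+2\kappa$. A scattered point claims all sites in $B(z,1)$, so it has no stray sites. The claims of concentrated points are built from only $O(k)$ pieces, which will permit a union bound in Step 4.

\begin{lemma}\label{lem:claims}
There is a constant $N=N(\delta,\sigma)$ such that we can compute at most $Nk$ sets of light sites, called \emph{tokens}, with the following property. Each concentrated point $z$ has a claim $F(z)$ that is the union of $H(z)$ and some tokens, has weight at least $1-3\delta$, and has stray weight at most $\delta^2$.
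\end{lemma}
\begin{proof}
Fix a territory $T$ with landmark $u$. For functions on $T$ let $\|f\|^2=\sum_{c\in T}y_cf(c)^2$. Each point $z$ for which $T$ is major lies in $B(u,2)$. Define $f_z(c)=|z-c|^2$, so that
\[
f_z(c)-f_{z'}(c)=|z-u|^2-|z'-u|^2-2\langle z-z',c-u\rangle .
\]
Choose $\beta>0$ with $(10\beta)^2=\kappa^2\lambda\delta^2$. The matrix $\sum_{c\in T}y_c(c-u)(c-u)^{\top}$ has trace at most $1$. Its eigenvectors with eigenvalue above $\beta^2$ therefore span a space of dimension at most $\beta^{-2}$. Suppose the projections of $z$ and $z'$ onto this space are within $\beta$, and $|z-u|^2$ and $|z'-u|^2$ differ by at most $\beta$. Then
\[
\|f_z-f_{z'}\|\le\beta+2\sqrt{\beta^2+16\beta^2}\le10\beta .
\]
So a family of functions $f_t$ with pairwise distances above $10\beta$ has size bounded in terms of $\beta$ alone. Choose a maximal such family greedily. For each member $t$, create the token $A_t=\{c\in T:f_t(c)\le1+\kappa\}$.

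Give each $z$ a token $A_t$ with $\|f_z-f_t\|\le10\beta$. The sites with $|f_z-f_t|>\kappa$ have weight at most $\lambda\delta^2$. Apart from these sites, $A_t$ contains all of $T\cap B(z,1)$ and contains nothing stray for $z$.

Now let a concentrated point $z$ claim $H(z)$ and its tokens in its major territories. If there are more than $1/\lambda$ major territories, use only $1/\lambda$ of them. In either case, $H(z)$ and the territories used have weight at least $1-2\delta$ in $B(z,1)$. Passing to tokens loses weight at most $\delta^2$ and adds stray weight at most $\delta^2$.
\end{proof}

For a set $P$ of anchors, let $F(P)=\bigcup_{p\in P}F(p)$. The following terms are relative to $P$.
\begin{itemize}
\item A concentrated point $z$ is \emph{blocked} if the light sites in $F(z)\cap F(P)$ have weight more than $\delta$. It is \emph{free} if it is not blocked and shares no hub with an anchor.
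\item A scattered point $z$ is \emph{blocked} if $y(F(z)\cap F(P))>\delta$. Otherwise it is \emph{free}.
\end{itemize}
Whenever the algorithm adds an anchor, its claim meets the claims of the current anchors in weight at most $2\delta$. Ordering the anchors by their time of insertion shows that, at all times,
\begin{equation}\label{eq:count}
|P|\le\frac{k}{1-5\delta}\le(1+6\delta)k\le2k .
\end{equation}

\paragraph{Step 3.}
While some free concentrated point $p$ has a set $H(p)$ that is not tight, make $p$ an anchor and clear $H(p)$ by Lemma~\ref{lem:tight}(a). These anchors are never removed. Afterwards, every concentrated point whose hub set is not tight is blocked or lies in a cleared hub.

Consider the concentrated points that have a tight hub set and lie in no cleared hub. For each hub set that occurs among them, keep one such point as a representative. Let $V$ be the set of representatives. By Lemma~\ref{lem:tight}(b), each of the other points is within $\eta/4$ of its representative, and it lies in the same hubs. It is thus within $2-\eps$ of a center as soon as its representative is served.

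Two points of $V$ are \emph{opposite} if they share a hub and their distance exceeds $2-\eta$. Let $G$ be the graph on $V$ that joins opposite points.

\begin{lemma}\label{lem:opp}
(a) $G$ has maximum degree at most $\Gamma$. The hubs shared by two opposite points form a set of diameter at most $2\sqrt\eta$.

(b) Let $p\in V$, let $S\subseteq H(p)$ be tight, and for each $h\in S$ let $z_h$ lie in $h$ and be opposite to $p$. Then some convex combination of the vectors $z_h-p$ has norm at most $3\sqrt\eta$. Moreover, $|z_h-z_{h'}|^2\ge7.9$ for some $h,h'\in S$.
\end{lemma}
\begin{proof}
If opposite points $p,z$ lie in $h$, then~\eqref{eq:par} gives
\begin{equation}\label{eq:anti}
|p+z-2h|\le2\sqrt\eta .
\end{equation}
So every shared hub is within $\sqrt\eta$ of $(p+z)/2$. Also, $H(z)\subseteq B(2h-p,1+2\sqrt\eta)$. Points of $V$ have distinct hub sets, so by~\eqref{eq:sparse} there are at most $2^\Delta$ choices of $z$ for each of the fewer than $\Delta$ hubs $h\in H(p)$. This proves (a).

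For (b), take $x=\sum_hw_hh$ from Lemma~\ref{lem:tight}(b), and let $v=\sum_hw_h(z_h-p)$. By~\eqref{eq:anti}, $|v|\le2|x-p|+2\sqrt\eta\le3\sqrt\eta$. Fix any $h\in S$. Since $\langle z_h-p,v\rangle\le6\sqrt\eta$, some $h'$ has $\langle z_h-p,z_{h'}-p\rangle\le6\sqrt\eta$. Then $|z_h-z_{h'}|^2\ge2(2-\eta)^2-12\sqrt\eta\ge7.9$.
\end{proof}

\subsection{Random growth (Step 4)}

Let
\[
\theta=\frac{\delta}{\Delta(\Gamma^2+1)},\qquad \ell=\frac2\theta,\qquad I=\ell+2 .
\]
We use thresholds $L_I=16\ell\Delta(\Gamma+1)^{2\ell+2}/\theta$ and $L_{i-1}=KL_i$ for $2\le i\le I$. The large constant $K=K(\delta,\sigma)$ is chosen in the proof of Lemma~\ref{lem:growth}.

There are two kinds of \emph{move at a hub $h$}.
\begin{itemize}
\item \emph{Insertion.} The candidates are the free points of $V$ that lie in $h$. Add a uniformly random candidate $q$ to $P$.
\item \emph{Exchange.} Choose an anchor $p\in V$ and a point $z$ opposite to $p$ that is free relative to $P\setminus\{p\}$. The candidates are the points of $V$ that lie in $h$, are free relative to $P\setminus\{p\}$, and are at distance more than $2.01$ from $z$. Replace $p$ by $z$, and then add a uniformly random candidate $q$.
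\end{itemize}
In an exchange, every site of $F(q)\cap F(z)$ is stray for $q$ or for $z$, because $2\sqrt{1+2\kappa}\le2.01$. So $F(q)$ meets the current claims in weight at most $\delta+2\delta^2\le2\delta$, as~\eqref{eq:count} requires. The anchors also keep pairwise disjoint hub sets. Each move increases $|P|$ by one, so there are at most $2k$ moves.

A hub is \emph{exhausted} once $\ell$ moves have been made at it. The step runs in stages $i=1,2,\dots$. In stage $i$, as long as some move at a non-exhausted hub has at least $L_i$ candidates, we make such a move. We stop at the end of the first stage $i\ge2$ that makes fewer than $\theta k$ moves. At most $\ell$ stages make $\theta k$ moves or more, so we stop by stage $I$.

Now call $z\in V$ \emph{exposed} if it is not blocked and is opposite to every anchor with which it shares a hub. For an anchor $p\in V$, let $S(p)$ be the set of hubs in $H(p)$ that contain an exposed point. Call $p$ \emph{stuck} if $S(p)$ is tight.

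If $p$ is not stuck, place its center so as to clear $S(p)$. If $p$ is stuck, place its center at $p$ and buy all hubs of $H(p)$. Also buy every exhausted hub. Every point of $V$ is now served, blocked or free. Indeed, an unblocked point that shares a hub with an anchor is either within $2-\eta$ of an anchor, or it is exposed and that hub is cleared. No anchor is removed after this point.

\begin{lemma}\label{lem:growth}
With probability at least $3/4$, Step 4 opens at most $7\delta k$ extra centers.
\end{lemma}
\begin{proof}
Let $q_j$ be the random point added in move $j$. Its \emph{origin} is $q_j$ itself. When an exchange replaces $p$ by $z$, the point $z$ inherits the origin of $p$, and we say that this anchor takes one step in $G$. The final anchors in $V$ correspond one-to-one to the moves. There are at most $2k$ steps in total. So at most $\theta k$ anchors are \emph{long}, meaning that they took more than $\ell$ steps. Similarly, at most $\theta k$ hubs are exhausted.

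\emph{A hitting estimate.}
Let $W_1\subseteq W_2\subseteq\cdots$ be subsets of $V$ of size at most $w$, where $W_j$ is determined before $q_j$ is drawn. Let $X$ count the moves $j$ in stages $1,\dots,i$ for which $q_j\in W_j$. Every point lies in fewer than $\Delta$ hubs, and every hub hosts at most $\ell$ moves. Hence the conditional probabilities $\pi_j$ of these events always sum to at most $\mu=\ell\Delta w/L_i$. It follows that
\begin{equation}\label{eq:hit}
\E X\le\mu,\qquad \Pr[X\ge t]\le(e\mu/t)^t\quad\text{for } t\ge\mu .
\end{equation}
For the second bound, take $x=t/\mu$. The products of the factors $x^{\mathbf 1[q_j\in W_j]}e^{-(x-1)\pi_j}$ form a supermartingale, so $\E x^X\le e^{(x-1)\mu}$, and Markov's inequality applies.

\emph{Few anchors are close in $G$.}
Call a final anchor \emph{crowded} if it has a common neighbor in $G$ with another final anchor. Apply~\eqref{eq:hit} with $i=I$, where $W_j$ is the set of points within $G$-distance $2\ell+2$ of $q_1,\dots,q_{j-1}$. Here $w=2k(\Gamma+1)^{2\ell+2}$ and $\mu=\theta k/8$. So with probability at least $7/8$, at most $\theta k$ moves have $q_j\in W_j$.

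If two anchors have a common neighbor, then either one of them is long, or the later of their two origins comes from such a move. So at most $2(\Gamma^2+1)\theta k$ anchors are crowded.

\emph{The remaining stuck anchors lie near a small set.}
Let $\Sigma$ be any set of hubs and tokens. Say that $\Sigma$ blocks $q\in V$ if $F(q)$ meets the union of the tokens of $\Sigma$ in weight more than $\delta$. Let $S$ be a nonempty set of hubs of diameter at most $2\sqrt\eta$. By~\eqref{eq:sparse}, there are at most $2^\Delta k/\lambda$ such sets. Define
\[
A(\Sigma,S)=\{q\in V:\ \Sigma\text{ does not block }q,\ \ H(q)\cap\Sigma=S\}.
\]
Let $Z_i(\Sigma,S)$ be the set of $z\in V$ that satisfy both of the following conditions.
\begin{enumerate}
\item[(i)] Some $z'\in A(\Sigma,S)$ has a common neighbor with $z$ in $G$ and satisfies $|z-z'|^2\ge7.9$.
\item[(ii)] Fewer than $L_i$ points of $A(\Sigma,S)$ are at distance more than $2.01$ from $z$.
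\end{enumerate}
List this set as $a_1,\dots,a_m$, and let $b_j$ be a point $z'$ for $a_j$ as in (i). The points $b_j$ lie in a common hub, and $|a_j-b_j|\le4$. No point occurs more than $\Gamma^2$ times among the $b_j$. By Lemma~\ref{lem:cross} and (ii), $m^2/250\le m\Gamma^2L_i$, and so $m\le250\Gamma^2L_i$.

Let $W(\Sigma,i)$ be the set of points within $G$-distance $\ell+1$ of $\bigcup_SZ_i(\Sigma,S)$. For fixed $\Sigma$ and $i$, this set does not depend on the random choices, and
\[
|W(\Sigma,i)|\le CkL_i,\qquad C=250\,\Gamma^2\,2^\Delta(\Gamma+1)^{\ell+1}/\lambda .
\]

Now let $i$ be the last stage, and let $\Sigma$ consist of the hubs and tokens claimed by the anchors at the end of that stage. Let $p$ be a stuck anchor that is not crowded and lies in no exhausted hub. We show that $p$ has a neighbor in some $Z_i(\Sigma,S)$.

By Lemma~\ref{lem:opp}(b), there are exposed points $z,z'$ opposite to $p$ with $|z-z'|^2\ge7.9$. Any other anchor sharing a hub with one of them would be opposite to it, which would make $p$ crowded. Thus $z$ is free relative to $P\setminus\{p\}$. For the same reason, $S=H(z')\cap\Sigma$ equals $H(z')\cap H(p)$. This set is nonempty and has diameter at most $2\sqrt\eta$. We have $z'\in A(\Sigma,S)$, so (i) holds.

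Every point of $A(\Sigma,S)$ is free relative to $P\setminus\{p\}$, since no other anchor lies in a hub of $S$. If (ii) failed, the exchange of $p$ for $z$ at any hub of $S$ would have at least $L_i$ candidates, and stage $i$ would not have ended. So $z\in Z_i(\Sigma,S)$. Consequently, either $p$ is long or its origin lies in $W(\Sigma,i)$.

\emph{The union bound.}
Fix $\Sigma$ and $2\le i\le I$. By~\eqref{eq:hit}, the probability that at least $\theta k$ moves in stages $1,\dots,i-1$ land in $W(\Sigma,i)$ is at most
\[
\Big(\frac{e\,\ell\Delta C}{\theta K}\Big)^{\theta k}.
\]
There are at most $I\cdot2^{(N+1/\lambda)k}$ pairs $(\Sigma,i)$. Since $k\ge1$, we can choose $K$ in terms of $\delta$ and $\sigma$ so that, with probability at least $7/8$, this happens for no pair.

\emph{Conclusion.}
Suppose both events of probability $7/8$ occur. Each stuck anchor is crowded, or lies in an exhausted hub, or is long, or has its origin in the last stage, or has an earlier origin in $W(\Sigma,i)$. Each of the last four classes has at most $\theta k$ members. So there are at most $6(\Gamma^2+1)\theta k=6\delta k/\Delta$ stuck anchors. Their hubs and the exhausted hubs number at most $7\delta k$.
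\end{proof}

\subsection{The sweep (Step 5)}

Let $V'$ be the set of points of $V$ that are free after Step 4 and lie in no exhausted hub. Each of them lies in some hub, and no insertion is available. Hence $|V'|\le L_1k/\lambda$.

Draw a standard Gaussian vector $g\in\R^d$. While $V'$ has a free point, choose the free $p\in V'$ that minimizes $\langle g,p\rangle$. Let $S$ be the set of hubs in $H(p)$ that contain a free point of $V'$ opposite to $p$. Then make $p$ an anchor. If $S$ is not tight, clear it with the center of $p$. Otherwise place that center at $p$ and buy the hubs of $S$.

A point of $V'$ that stops being free in this iteration becomes blocked, or is within $2-\eta$ of $p$, or lies in a hub of $S$. So after Step 5, every point of $V$ is served or blocked.

\begin{lemma}\label{lem:sweep}
If $\eta$ is small enough in terms of $\delta$ and $\sigma$, then with probability at least $7/8$, Step 5 opens at most $\delta k$ extra centers.
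\end{lemma}
\begin{proof}
Condition on the outcome of Step 4. Suppose hubs are bought for $p$. Then there are a tight $S\subseteq H(p)$ and points $z_h$ as in Lemma~\ref{lem:opp}(b), with $\langle g,z_h-p\rangle\ge0$ for all $h\in S$. By the proof of Lemma~\ref{lem:opp}(a), each $p$ has at most $(2^\Delta+1)^\Delta$ configurations $(S,(z_h))$, and this list does not depend on $g$.

Fix one configuration. Let $v=\sum_hw_h(z_h-p)$ be its convex combination with $|v|\le3\sqrt\eta$, and choose $h$ with $w_h\ge1/\Delta$. If all the inner products are nonnegative, then
\[
0\le\langle g,z_h-p\rangle\le\Delta\langle g,v\rangle .
\]
Since $|z_h-p|\ge1$, the probability of this is at most
\[
\Pr\big[\,|\langle g,z_h-p\rangle|\le\eta^{1/4}\big]+\Pr\big[\,\Delta|\langle g,v\rangle|\ge\eta^{1/4}\big]\le\eta^{1/4}+3\Delta\eta^{1/4}\le4\Delta\eta^{1/4}.
\]
The expected number of hubs bought is therefore at most $(L_1k/\lambda)(2^\Delta+1)^\Delta\cdot4\Delta^2\eta^{1/4}$. The constants $L_1$, $\lambda$ and $\Delta$ do not depend on $\eta$. Fix $\eta$ so that this bound is at most $\delta k/8$, and apply Markov's inequality.
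\end{proof}

\subsection{Scattered and blocked points (Steps 6 and 7)}

In Step 6, while some scattered point is free, we make it an anchor and open a center at it. Afterwards all scattered points are blocked. Step 7 is the procedure in the next proof.

\begin{lemma}\label{lem:blocked}
All blocked points can be served with at most $21\delta k$ extra centers.
\end{lemma}
\begin{proof}
It suffices to consider blocked points $z$ at distance more than $2-\eta$ from every anchor. Let $E$ be the set of sites that are stray for some anchor. By~\eqref{eq:count}, $y(E)\le2\delta^2k$.

Take the sites that make $z$ blocked and remove those that are stray for $z$. The rest have weight at least $2\delta/3$, lie within $\sqrt{1+2\kappa}$ of $z$, and are light if $z$ is concentrated. Put $z$ in $Z_1$ if weight at least $\delta/3$ of these sites lies in $E$, and in $Z_2$ otherwise.

Open centers at a maximal subset of $Z_1$ with pairwise distances above $1.9$. This serves $Z_1$. Among three points in a ball of radius $r$, two are within $\sqrt3\,r$. So each site is within $\sqrt{1+2\kappa}$ of at most two of these centers, and their number is at most $2y(E)/(\delta/3)\le12\delta k$.

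For each site $c\in F(P)\setminus E$, fix an anchor $p(c)$ that claims it. Each $z\in Z_2$ has a set $C_z$ of such sites, of weight at least $\delta/3$, each within $\sqrt{1+2\kappa}$ of both $z$ and $p(c)$. By~\eqref{eq:par},
\begin{equation}\label{eq:mid}
|p(c)+z-2c|^2\le8\kappa+4\eta\le\sigma^2\qquad(c\in C_z).
\end{equation}
Let $Z^*$ be a maximal subset of $Z_2$ with pairwise distances above $2\sigma$. By~\eqref{eq:mid}, the sets $C_z$ for $z\in Z^*$ are disjoint. Hence $|Z^*|\le3k/\delta$.

If $z\in Z^*$ is concentrated, then~\eqref{eq:mid} also shows that the sites of $C_z$ with a given value of $p(c)$ have diameter at most $\sigma$. They are light, so their weight is below $\lambda$. Thus $z$ is within $2+2\kappa$ of at least $\delta/(3\lambda)$ anchors.

Regard the anchors as additional landmarks, so that there are at most $2k+k/\delta\le2k/\delta$ landmarks. By the previous paragraph and~\eqref{eq:scatter}, every $z\in Z^*$ is within $2+2\kappa$ of at least $\delta/(3\lambda)$ landmarks.

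While some landmark has $8^{M_1}$ remaining points of $Z^*$ within distance $2+2\kappa$, apply Lemma~\ref{lem:cap}, open a center for $M_1$ of these points, and remove them. This center serves everything within $2\sigma$ of them, because
\[
(2+2\kappa)(1-\gamma(M_1))+2\sigma\le2-\gamma(M_1)\le2-\eta/2 .
\]
At most $3k/(\delta M_1)=3\delta k$ centers are opened in this way.

Suppose $m$ points of $Z^*$ remain. Counting pairs of a remaining point and a nearby landmark gives $m\delta/(3\lambda)\le8^{M_1}\cdot2k/\delta$, that is, $m\le6\delta k$. Open a center at each of them. Now all of $Z_2$ is served.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
A point that is discarded in Step 1, or that lies in a hub cleared in Step 3, is served. Every other point is scattered, or is concentrated with a hub set that is not tight, or has a representative in $V$. After Step 6, the points of the first two kinds and the points of $V$ are served or blocked. Step 7 serves the blocked ones. So the radius is at most $2-\eps$.

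There are at most $(1+6\delta)k$ anchors. With probability at least $5/8$, Steps 1, 4, 5 and 7 open at most $(1+7+1+21)\delta k$ extra centers. Every loop has polynomially many iterations, and each iteration searches over tuples of bounded size.
\end{proof}

\section{General Covers and Fair Clusterings}\label{sec:general}

We first make an arbitrary cover structured. The idea is to find a scale at which little weight coalesces.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Keep the constants of Section~\ref{sec:alg}. Define the decreasing sequence
\[
\sigma_0=\gamma(M_1)/2,\qquad \sigma_{j+1}=\eps(\sigma_j/2)/4\quad(0\le j<M_2).
\]
For $j=M_2,M_2-1,\dots,0$ in turn, do the following. While some ungrouped site $c$ has ungrouped weight at least $\lambda$ in $B(c,\sigma_j)$, make those sites a \emph{group of level $j$} with leader $c$. At most $k/\lambda$ groups are formed. So some level $i<M_2$ has at most $k/(\lambda M_2)=\delta k$ groups.

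Open a center at the leader of each group of level $i$. Discard these groups and all points within distance $1$ of their sites. The discarded points are covered with radius $1+\sigma_0$.

Replace each group of level greater than $i$ by one hub at its leader, carrying the weight of the group. Declare all other remaining sites light. They are exactly the sites that were ungrouped at the end of level $i$. So any set of them with diameter at most $\sigma_i$ has weight below $\lambda$.

After dividing all distances by $1+\sigma_{i+1}$, we have a $(\sigma_i/2)$-structured cover of the remaining points. Run Algorithm~\ref{alg} until it opens at most $(1+36\delta)k$ centers. In the original scale their radius is at most
\[
(2-4\sigma_{i+1})(1+\sigma_{i+1})\le2-2\sigma_{M_2}.
\]
In total there are at most $(1+37\delta)k$ centers, and $\sigma_{M_2}$ depends only on $\delta$. Starting from a smaller $\delta$ gives the theorem.
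\end{proof}

To obtain a fractional cover we use a theorem of B\u{a}doiu and Clarkson~\cite{BC}. If a finite set $X\subset\R^d$ lies in a ball of radius $r$ and $0<\rho<1$, then $X$ has a subset of size $O(1/\rho)$ whose smallest enclosing ball has its center within $(1+\rho)r$ of every point of $X$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eps<1/2$ be given by Theorem~\ref{thm:round}, and put $\rho=\eps/4$. Take as sites the centers of the smallest enclosing balls of all subsets of $U$ of size $O(1/\rho)$. Some $k$ of these sites have radius $r_0\le(1+\rho)R^*$.

For each distance $r$ between a site and a point, join two points of $U$ if they are within $2r$. Let $U_1,U_2,\dots$ be the connected components. Solve the linear program for the least weight of a fractional cover of $U_j$ by balls of radius $r$ around the sites. Let $k_j$ be its value rounded up. Choose the least $r$ for which $\sum_jk_j\le k$. A ball of radius $r$ meets at most one component, so $r_0$ satisfies this condition and $r\le r_0$.

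If $r=0$, the instance is trivial. Otherwise rescale by $r$ and apply Theorem~\ref{thm:round} to each $U_j$. This gives at most $(1+\delta)k_j$ centers for $U_j$, with radius at most $(2-\eps)r\le(2-\eps/2)R^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fair}]
Assume $\delta\le1$ and $R^*>0$. Let $c_1,c_2,\dots$ be the centers from Theorem~\ref{thm:main}, and let $R\le(2-\eps)R^*$ be their radius. Compute $\hat R\in[R^*,2R^*]$ by the algorithm of~\cite{Gonzalez}. As in~\cite{Brubach2020}, draw independent exponential variables $X_i$, here with mean $\mu=\eps\hat R/(8\ln(2k))$. Assign each point to the first $c_i$ whose ball $B(c_i,R+X_i)$ contains it.

With probability at least $1-2k\cdot(2k)^{-2}$, every $X_i$ is at most $\eps\hat R/4$. The radius is then at most $(2-\eps/2)R^*$.

Let $S$ be a set of diameter $D$. Given that a ball meets $S$, memorylessness shows that it fails to contain $S$ with probability at most $D/\mu$. If $S$ meets more than $t$ clusters, then each of the first $t$ balls that meet $S$ fails to contain it. By independence, this has probability at most $(D/\mu)^t$. So we may take $\psi=\eps/8$.
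\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lottery}]
Assume $\delta\le1$, and run the proof of Theorem~\ref{thm:main} with $\delta/2$. Consider one component $U_j$. Delete any of its centers that has no point of $U_j$ within $(2-\eps)r$. Suppose $m>k_j$ centers remain, as otherwise there is nothing to do.

Join two of these centers if they are within $6r$. Since $U_j$ is connected, so is this graph. Properly $2$-color a spanning tree. Delete a uniformly random set of $m-k_j\le\delta m/2$ centers from the larger color class. Each center is deleted with probability at most $\delta$, so each point keeps its center with probability at least $1-\delta$. A deleted center has a surviving neighbor in the tree. Hence every point is always within $8r\le9R^*$ of a center. At most $\sum_jk_j\le k$ centers remain.
\end{proof}

\section{Conclusion and future directions}

We showed that, in Euclidean space of any dimension, an arbitrarily small fraction of extra centers brings the $k$-center radius below twice the optimum. The same holds with pairwise fairness and community preservation, and with at most $k$ centers if each individual accepts a small probability of a longer trip.

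The main open problem is to remove the extra centers. Rounding against the weight of a fractional cover cannot do this. For $m\ge2$, the vertices of a regular $(2m+1)$-gon with side $2$ have a fractional cover of weight $m+\frac12$, but they need $m+1$ balls of any radius below $2\cos(\pi/(2m+1))$. An algorithm with exactly $k$ centers must therefore account for such parity obstructions, as matching algorithms do.

The same example shows that $\eps=O(\delta^2)$ in Theorem~\ref{thm:round}. Our $\eps$ is far smaller, and we do not know whether a polynomial dependence on $\delta$ is possible. Finally, our centers are moved off the data points, and it is open whether a similar theorem holds when they must belong to $U$.

\end{document}
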